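# Ideal, non-extended formulations for disjunctive constraints on fork-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kis and Horváth studied the facets of the Cayley embedding of a union of polytopes when the alternatives are trees in a network, and the continuous variables are the capacities of the arcs entering the only sink. We let the alternatives be arbitrary networks feeding a common digraph $D$, whose arcs carry the variables, and which may have any number of sinks. For every $D$ we determine, arc by arc, the worst-case factor by which the cut formulation falls short of the Cayley embedding. In particular, this formulation is ideal for every choice of the alternatives if and only if $D$ is *fork-free*. This condition can be tested by graph search, and it holds, for instance, if there is one sink or if every node is a sink. For fork-free digraphs, our main result expresses the dimension of every face in terms of single-sink flow problems. It yields all non-trivial facets, both with and without in-degree equations at the sinks. The setting of Kis and Horváth is the case in which $D$ is a star.

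**Keywords** Disjunctive programming · Cayley embedding · Network flows · Facets

**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

A disjunctive constraint, in the sense of Balas [2], requires that

$$x\in\bigcup_{i=1}^m P_i \tag{1}$$

for given polyhedra $P_i$. A *MIP formulation* of (1) is a linear system in $x$ and further variables, some of them integer, whose solutions project onto this union. It is *ideal* if the integer variables are integral at all vertices of the LP relaxation, and *non-extended* if all the further variables are integer. For polyhedra with a common recession cone, the classical formulation [2,16] is ideal, but it needs $m$ copies of $x$. As Vielma [21] pointed out, the copies can be avoided if one knows a linear description of the *Cayley embedding*

$$\operatorname{conv}\Big(\bigcup_{i=1}^m P_i\times\{\epsilon^i\}\Big),$$

where $\epsilon^1,\dots,\epsilon^m$ are the unit vectors of $\mathbb R^m$.

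Kis and Horváth [17] obtained such a description, together with criteria for the facets, for polytopes represented by a network of a special shape. Each alternative is a tree rooted at the source, and each variable is the capacity of an arc from a leaf to the unique sink. In this paper we ask how far this shape can be relaxed.

Let $D=(V,A)$ be a digraph without loops, and let $\emptyset\ne T\subseteq V$ be its set of *sinks*. Our network $N$ is the union of $D$ and of digraphs $G^1,\dots,G^m$, called the *alternatives*.

- The node set of $G^i$ is $\{s\}\cup W_i\cup V$, where $\{s\},W_1,\dots,W_m,V$ are pairwise disjoint.
- The only arc of $G^i$ incident with the source $s$ is $(s,v_i)$, where $v_i\in W_i$. No arc of $G^i$ has its tail in $V$. Otherwise, $G^i$ is arbitrary.
- An arc $e$ of $G^i$ has capacity $k_e\lambda_i$, with a rational coefficient $k_e\ge0$. We put $\alpha_i:=k_{(s,v_i)}$.
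- An arc $a\in A$ has capacity $x_a$.

Let $P_i$ be the set of those $x\in\mathbb R^A_{\ge0}$ for which, when $\lambda=\epsilon^i$, the network has an $s$–$t$ flow of value $\alpha_i$ for each $t\in T$ separately.

**Assumption 1** Every $P_i$ is nonempty.

For $S\subseteq V$, let $\delta(S)$ be the set of arcs of $D$ entering $S$. Let $f_i(S)$ be the maximum value of a flow from $s$ to $S$ in $G^i$ when $\lambda_i=1$, and put $p_i(S):=\alpha_i-f_i(S)$. The *cut inequality* of $S$ is

$$x(\delta(S))\ \ge\ \sum_{i=1}^m p_i(S)\lambda_i. \tag{2}$$

Let $Q$ be the polyhedron defined by $x,\lambda\ge0$, $\sum_i\lambda_i=1$, and (2) for all $S$ that meet $T$. Together with $\lambda\in\mathbb Z^m$, it is a non-extended formulation of (1), which we call the *cut formulation*.

We write $P^{emb}_\ge$ for the Cayley embedding of the $P_i$, and $P^{emb}_=$ for that of their faces

$$P_i^=:=\{x\in P_i:\ x(\delta(\{t\}))=p_i(\{t\})\ \text{ for all } t\in T\}.$$

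Both families of polytopes in [17] are, up to affine isomorphism, of the form $P^{emb}_=$ with $D$ a star and the $G^i$ trees (Sect. 5.1).

A basic alternative is the one given by a nonempty *root set* $R_i\subseteq V$. It consists of $(s,v_i)$ and the arcs $(v_i,w)$ for $w\in R_i$, all with coefficient 1. Then $p_i(S)=1$ if $S\cap R_i=\emptyset$, and $p_i(S)=0$ otherwise. Such alternatives already show that the cut formulation need not be ideal.

**Example 1** Let $A=\{(u,v),(v,t_1),(v,t_2)\}$ and $T=\{t_1,t_2\}$, and take the root sets $\{u,t_2\}$ and $\{u,t_1\}$. Both alternatives force $x_{(u,v)}\ge1$. Yet the point with all coordinates equal to $1/2$ lies in $Q$.

This turns out to be the only kind of obstruction.

**Definition 1** For an arc $a=(u,v)\in A$, let $T(a)$ be the set of sinks $t$ such that $D-u$ contains a $v$–$t$ path whose only sink is $t$. Put $\beta_a:=|T(a)|$. The digraph $D$ is *fork-free* if $\beta_a\le1$ for all $a\in A$.

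One graph search per arc decides this property. Every digraph is fork-free if $|T|=1$ or $T=V$. More generally, suppose that $V$ is partitioned into regions with one sink each, and that every arc between two regions starts at a sink. Then $D$ is fork-free.

*Main results of the paper.* Theorem 1 holds for all $D$ and $T$. It states that multiplying each $x_a$ by $\beta_a$ maps $Q$ into $P^{emb}_\ge$, and that none of these factors can be lowered if all choices of the alternatives are to be covered. Hence the cut formulation is ideal for every choice of the alternatives exactly when $D$ is fork-free.

The other results concern fork-free digraphs. Theorem 2 gives the dimension of every face of $P^{emb}_\ge$. Although the constraints of different sinks interact, the formula only counts components of graphs obtained from single-sink flow problems. From it we derive the non-trivial facets of $P^{emb}_\ge$ (Theorem 3) and of $P^{emb}_=$ (Theorem 4), and a polynomial algorithm for finding a violated facet of $P^{emb}_\ge$.

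The extension is not a re-encoding of the polytopes of [17]. Those are polymatroids and their base polytopes, so at most two coordinates change along an edge. In our setting, if $D$ consists of two internally disjoint paths from a root to the sink, then $P_1$ has an edge along which all coordinates change.

Sect. 2 discusses related work, and Sect. 3 develops the tools. The theorems are proved in Sect. 4 and applied in Sect. 5, and Sect. 6 contains some closing remarks.

### 1.1 Terminology

Paths are directed and simple, and may consist of a single node. We write $x(C):=\sum_{a\in C}x_a$, $\chi^C$ for the incidence vector of $C$, and $\theta\circ x$ for the coordinatewise product. Let $\mathcal S$ be the family of subsets of $V$ that meet $T$, and let $\Delta:=\{\lambda\in\mathbb R^m_{\ge 0}:\sum_i\lambda_i=1\}$.

For a set $E$ of arcs of $N$, let $\kappa(E)$ be the number of components of the undirected graph formed by $E$ on all nodes of $N$. A *bond* of $E$ is a minimal subset whose deletion increases $\kappa$.

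The *direction space* of a polyhedron is spanned by the differences of its points. A facet is *non-trivial* if it is not induced by the non-negativity of a variable. Codimensions of faces of $P^{emb}_\ge$ are taken relative to $\dim P^{emb}_\ge=|A|+m-1$.

## 2 Previous work

The cut formulation aggregates systems that differ only in their right-hand sides. General conditions under which such an aggregation gives the convex hull are due to Jeroslow [15], Blair [4], Vielma [22], and Qu and Lee [19]. They do not say which networks satisfy them. Recently, Qu and Lee [20] found all facets of the Cayley embedding of generalized cross polytopes.

The closest work is that of Kis and Horváth [17]. For networks of their kind, Dobrovoczki and Kis [6] gave another graph theoretic description of the facets, and a facet separation algorithm. When $D$ is a star, replacing the trees by arbitrary networks needs only the classical theory of base polytopes [12], so the substance of our extension lies in the digraph $D$.

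Several packing theorems can be read as statements about ideality. For one sink, ideality follows from flow decomposition. For $T=V$ and root sets, it is the fractional form of Edmonds' branching theorem [8]. For $T=V$ and general alternatives, it can be deduced from the theorem of Durand de Gevigney, Nguyen and Szigeti [7], which Bérczi, Király and Kobayashi [3] extended to intersecting bi-set families.

Our proof of ideality (Propositions 3, 4 and 6) follows the two-phase greedy method of Fulkerson [13] and Frank [11], and we do not claim this method as new. Example 1 is modelled on the butterfly network of [1]. The uncrossing with a minimum cut in Proposition 5 adapts an idea familiar from Lovász's theorem on preserving rooted connectivities [18].

Facets are known for the branching polytope [14], for Steiner arborescence polyhedra in part [10], and for the Gale–Hoffman system [23]. For directed multiflows, Debgupta, Skutella and Warode [5] study the digraphs on which cut conditions suffice for all demands; there each commodity has its own sink. To our knowledge, the exact factors in Theorem 1, the dimension formula, and the facet criteria for general fork-free digraphs are new.

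## 3 Preliminaries

We first express the $P_i$ by set functions. Then we show how to make a cut inequality tight in a fork-free digraph without losing feasibility.

**Proposition 1** *Each $p_i$ is non-negative, non-increasing and supermodular. For $x,\lambda\ge0$ and $t\in T$, the network has an $s$–$t$ flow of value $\sum_i\alpha_i\lambda_i$ if and only if (2) holds for all $S\subseteq V$ containing $t$.*

*Proof* No arc of $G^i$ has its tail in $V$. So, by the max-flow min-cut theorem, $f_i(S)$ is the minimum over $Y\subseteq W_i$ of the total coefficient of the arcs of $G^i$ entering $S\cup Y$. Thus $f_i$ is non-decreasing and at most $\alpha_i$. It is submodular, being a partial minimum of a cut function.

Since the $W_i$ are disjoint, the least capacity of a cut of $N$ whose sink side meets $V$ in $S$ is $x(\delta(S))+\sum_if_i(S)\lambda_i$. The second claim follows from the same theorem. □

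For $p:2^V\to\mathbb R_{\ge0}$ let

$$P(p):=\{x\in\mathbb R^A_{\ge0}:\ x(\delta(S))\ge p(S)\ \text{ for all }S\in\mathcal S\}.$$

We call $p$ *admissible* if it is non-increasing and supermodular, and $P(p)\neq\emptyset$. The last condition means that $p(S)=0$ whenever $S\in\mathcal S$ and $\delta(S)=\emptyset$. In particular $p(V)=0$, and the admissible functions form a convex cone. A set is *tight* if its inequality holds with equality. A number is *large* if it exceeds all values of $p$.

By Proposition 1 and Assumption 1, $P_i=P(p_i)$ and $p_i$ is admissible. Moreover,

$$P^{emb}_\ge=\Big\{\Big(\sum_i\lambda_ix^i,\lambda\Big):\ \lambda\in\Delta,\ x^i\in P_i\Big\}\subseteq Q. \tag{3}$$

Both polyhedra have recession cone $\mathbb R^A_{\ge0}\times\{0\}$. So the cut formulation is ideal if and only if $Q=P^{emb}_\ge$.

**Definition 2** A set $S\in\mathcal S$ is *solid* if, in the induced digraph $D[S]$, every node can reach every sink of $S$. For $C\subseteq A$, a *$C$-core* is an inclusionwise minimal set $S\in\mathcal S$ with $\delta(S)\subseteq C$.

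If $S\in\mathcal S$ is not solid, then the nodes that reach a suitable sink in $D[S]$ form a proper subset $Z\in\mathcal S$ with $\delta(Z)\subseteq\delta(S)$. This gives the first observation below. The second follows from $\delta(S\cap Z)\subseteq\delta(S)\cup\delta(Z)$.

**Observation 1** *Cores are solid, and every $S\in\mathcal S$ contains a solid set $Z$ with $\delta(Z)\subseteq\delta(S)$. Hence, for admissible $p$, only solid sets are needed in the definition of $P(p)$.*

**Observation 2** *If $S$ is a $C$-core, $\delta(Z)\subseteq C$, and $Z$ contains a sink of $S$, then $S\subseteq Z$.*

**Definition 3** A family $\mathcal L$ of solid sets is *laminar* if, whenever two members share a sink, one contains the other. It is a *chain* if it is totally ordered by inclusion. We put $C(\mathcal L):=\bigcup_{S\in\mathcal L}\delta(S)$.

**Proposition 2** *Let $D$ be fork-free.*

1. *If an arc $a$ enters a solid set $S$, then $\emptyset\ne T(a)\subseteq S$. Thus two solid sets entered by a common arc share a sink.*
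2. *Every minimal member of a laminar family $\mathcal L$ is a $C(\mathcal L)$-core.*
3. *If $\mathcal K$ is a chain, and $Z$ is solid with $\emptyset\ne\delta(Z)\subseteq C(\mathcal K)$, then $Z$ contains the smallest member of $\mathcal K$.*

*Proof* (1) The head of $a$ reaches $T$ by a path in $D[S]$, and this path avoids the tail of $a$. Its first sink lies in $T(a)\cap S$, and $|T(a)|\le1$.

(2) Let $S$ be minimal in $\mathcal L$, and consider a path in $D[S]$ ending at a sink. Suppose that an arc $a$ of it enters some $Z\in\mathcal L$. The first sink after $a$ on the path belongs to $T(a)$, and hence to $Z$. Then $S\subseteq Z$ by laminarity, which is impossible, as the tail of $a$ is in $S\setminus Z$. So every node of $S$ reaches every sink of $S$ without using $C(\mathcal L)$, and $S$ is a $C(\mathcal L)$-core.

(3) By (1), $Z$ shares a sink with a member of $\mathcal K$. Let $S$ be the smallest such member. An arc of $D[S]$ entering $Z$ would lie in $C(\mathcal K)$, so it would enter a member smaller than $S$. By (1), this contradicts the choice of $S$. Thus there is no such arc, and as $S$ is solid, $S\subseteq Z$. □

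**Proposition 3** *Let $S\subseteq V$, and let $q:2^V\to\mathbb R$ be non-increasing and supermodular with $q(S)\ge0$. Let $y\in\mathbb R^A_{\ge0}$ satisfy $y(\delta(Z))\ge q(Z)$ for all $Z\supseteq S$. Then, by decreasing entries on $\delta(S)$ only, we can obtain $y'\ge0$ that satisfies the same inequalities and $y'(\delta(S))=q(S)$.*

*Proof* Among the non-negative vectors obtainable in this way that satisfy the inequalities, let $y'$ minimize $y'(\delta(S))$. If this value is 0, we are done.

Otherwise, each $a\in\delta(S)$ with $y'_a>0$ enters a tight set $Z_a\supseteq S$. The function $Z\mapsto y'(\delta(Z))-q(Z)$ is submodular, and non-negative on the supersets of $S$. Hence $Z:=\bigcap_aZ_a$ is tight. All these arcs $a$ enter $Z$, so $y'(\delta(S))\le y'(\delta(Z))=q(Z)\le q(S)$. □

**Proposition 4** *Let $D$ be fork-free, $p$ admissible, and $S$ a $C$-core. For each $x\in P(p)$ there is $x'\in P(p)$ such that $x'\le x$ on $C$ and $x'(\delta(S))=p(S)$.*

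*Proof* Raise the entries of $x$ outside $C$ to large values, and apply Proposition 3 with $q=p$. Let $Z$ be solid. Its inequality clearly holds if $\delta(Z)\not\subseteq C$, or if $\delta(Z)\cap\delta(S)=\emptyset$. In the remaining case, $Z\supseteq S$ by Proposition 2(1) and Observation 2, and the inequality holds by Proposition 3. □

For the dimension formula we need more: two points must be made tight while their difference is preserved.

**Proposition 5** *Let $D$ be fork-free, $p$ admissible, and $S,S_0$ distinct $C$-cores. Let $x^1,x^2\in P(p)$ differ only on $\delta(S_0)$. Then there are $\tilde x^1,\tilde x^2\in P(p)$ with $\tilde x^1-\tilde x^2=x^1-x^2$ such that, for $j=1,2$, we have $\tilde x^j\le x^j$ on $C$ and $\tilde x^j(\delta(S))=p(S)$.*

*Proof* By Observation 2, $S$ and $S_0$ share no sink, so $\delta(S)\cap\delta(S_0)=\emptyset$ by Proposition 2(1). Raise the entries of both vectors outside $C$ to a common large value. Write $x^j=y+b^j$, where $b^j$ is supported on $\delta(S_0)$ and $y$ vanishes there.

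Fix $t\in S_0\cap T$, and put $\sigma(Z):=y(\delta(Z))-p(Z)$. Let $M$ minimize $\sigma$ over the supersets of $S\cup\{t\}$, and let $\mu:=\sigma(M)\le\sigma(V)=0$. Define

$$q(Z):=\begin{cases}p(Z)+\mu&\text{if }t\in Z,\\ p(Z)&\text{otherwise.}\end{cases}$$

Then $q$ is non-increasing and supermodular, and $q(S)=p(S)$.

We check that $y(\delta(Z))\ge q(Z)$ for all $Z\supseteq S$. This is clear if $t\in Z$ or $\delta(Z)\not\subseteq C$. Otherwise $Z$ contains no sink of $S_0$, by Observation 2. Take a solid $Z'\subseteq Z$ with $\delta(Z')\subseteq\delta(Z)$. By Proposition 2(1), $\delta(Z')\cap\delta(S_0)=\emptyset$, and therefore

$$y(\delta(Z))\ge y(\delta(Z'))=x^1(\delta(Z'))\ge p(Z')\ge p(Z).$$

Let $y'$ be given by Proposition 3, and put $\tilde x^j:=y'+b^j$. Only $\tilde x^j\in P(p)$ remains to be shown. Let $\sigma'(Z):=y'(\delta(Z))-p(Z)$. Since $\mu\le\sigma'(M)\le\sigma(M)=\mu$, the vectors $y'$ and $y$ agree on $\delta(M)$.

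As in Proposition 4, it suffices to consider sets $Z\supseteq S$ with $\delta(Z)\subseteq C$. If $t\notin Z$, then already $y'(\delta(Z))\ge p(Z)$. If $t\in Z$, then $S_0\subseteq Z$ by Observation 2, and submodularity gives

$$\sigma'(Z)\ge\sigma'(Z\cup M)+\sigma'(Z\cap M)-\mu\ge\sigma'(Z\cup M).$$

An arc of $\delta(S)$ that enters $Z\cup M$ also enters $M$, so $\sigma'(Z\cup M)=\sigma(Z\cup M)$. An arc of $\delta(S_0)$ that enters $Z\cup M$ also enters $Z$, so $b^j(\delta(Z))\ge b^j(\delta(Z\cup M))$. Adding these relations, we get

$$\tilde x^j(\delta(Z))-p(Z)\ \ge\ x^j(\delta(Z\cup M))-p(Z\cup M)\ \ge\ 0. \qquad □$$

For $\ell\in\mathbb R^A_{\ge0}$, let $h_p(\ell):=\min\{\ell^\top x:x\in P(p)\}$. The next statement provides a dual solution that is optimal for all admissible $p$ at once.

**Proposition 6** *Let $D$ be fork-free and $\ell\in\mathbb R^A_{\ge0}$. There are a laminar family $\mathcal L$, numbers $\eta_S>0$, and a vector $\ell^*\ge0$ with $\ell=\ell^*+\sum_{S\in\mathcal L}\eta_S\chi^{\delta(S)}$ such that*

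$$h_p(\ell^*)=0\quad\text{and}\quad h_p(\ell)=\sum_{S\in\mathcal L}\eta_S\,p(S)\qquad\text{for every admissible }p.$$

*The members of $\mathcal L$ remain solid when the arcs with $\ell^*_a>0$ are deleted. If $\ell$ is integral, so are the $\eta_S$.*

*Proof* Let $C$ be the support of $\ell$. Suppose some $C$-core $S$ has $\delta(S)\ne\emptyset$. Put $S$ into $\mathcal L$, and let $\eta_S:=\min_{a\in\delta(S)}\ell_a$ and $\ell':=\ell-\eta_S\chi^{\delta(S)}$. Then

$$h_p(\ell)=h_p(\ell')+\eta_Sp(S).$$

Here "$\ge$" is immediate, and "$\le$" follows by applying Proposition 4 to a minimizer for $\ell'$.

Repeat this step with $\ell'$. The support shrinks, and no choice depends on $p$. We stop at a vector $\ell^*$ with support $C^*$ such that no arc enters any $C^*$-core. Every $Z\in\mathcal S$ with $\delta(Z)\subseteq C^*$ contains such a core, so $p(Z)=0$. Hence the vector that is zero on $C^*$ and large elsewhere lies in $P(p)$, and $h_p(\ell^*)=0$.

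Suppose $S$ was chosen as a $C$-core. Every set $Z$ chosen later has $\delta(Z)\subseteq C$, so $\mathcal L$ is laminar by Observation 2. For $t\in S\cap T$, the minimality of $S$ implies that $S$ is the set of nodes that reach $t$ in $D-C$. As $C^*\subseteq C$, the set $S$ is solid in $D-C^*$. The last claim is clear from the construction. □

**Corollary 1** *If $D$ is fork-free, $p_1,\dots,p_m$ are any admissible functions, and $\lambda\in\Delta$, then $P(\sum_i\lambda_ip_i)=\sum_i\lambda_iP(p_i)$.*

*Proof* Both sides are polyhedra with recession cone $\mathbb R^A_{\ge0}$. By Proposition 6, every $\ell\ge0$ has the same minimum over them. □

## 4 Main results

**Theorem 1** *Let $D$ and $T$ be arbitrary.*

1. *For every choice of the alternatives, $(x,\lambda)\in Q$ implies $(\beta\circ x,\lambda)\in P^{emb}_\ge$.*
2. *Let $a\in A$, and let $r$ be an integer with $1\le r\le\beta_a$. There are $r$ alternatives given by root sets, and a point $(\bar x,\bar\lambda)\in Q$, such that $(\theta\circ\bar x,\bar\lambda)\in P^{emb}_\ge$ implies $\theta_a\ge r$.*

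*In particular, the cut formulation is ideal for every choice of the alternatives if and only if $D$ is fork-free.*

*Proof* (1) We build a digraph $D'$ with node set $T\cup((V\setminus T)\times T)$ and sink set $T$. For $w\in V$ and $t\in T$, let $w^t:=w$ if $w\in T$, and $w^t:=(w,t)$ otherwise. For each $a=(u,v)\in A$ and each $t\in T(a)$, the digraph $D'$ has a copy $a^t=(u^t,v^t)$ of $a$. The first sink on a path starting at the head of $a^t$ can only be $t$, so $D'$ is fork-free.

Let $\pi$ map each node $w^t$ to $w$. For admissible $p$, define $p'(S'):=p(\pi(S'))$. This function is non-negative and non-increasing. It is supermodular, because $\pi$ preserves unions and $\pi(S'\cap Z')\subseteq\pi(S')\cap\pi(Z')$.

*Claim.* If $x\in P(p)$, and $x'$ gives every copy of $a$ the value $x_a$, then $x'\in P(p')$.

To prove it, let $S'$ contain a sink $t$, and let $C$ be the set of arcs of $D$ that have a copy entering $S'$. Let $S$ be the set of nodes that reach $t$ in $D-C$, so that $\delta(S)\subseteq C$. For $w\in S$, take a $w$–$t$ path in $D-C$. Replace each arc $a$ of it by $a^\tau$, where $\tau\in T(a)$ is the first sink after $a$ on the path. The result is a path of $D'$ from a copy of $w$ to $t$, and none of its arcs enters $S'$. It therefore starts in $S'$. So $S\subseteq\pi(S')$, and

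$$x'(\delta(S'))\ge x(C)\ge x(\delta(S))\ge p(S)\ge p'(S').$$

This proves the claim, and shows that $p'$ is admissible.

Conversely, let $z'\in P(p')$, and let $z_a$ be the sum of $z'$ over the copies of $a$. The inequalities of the sets $\pi^{-1}(S)$ show that $z\in P(p)$.

Now let $(x,\lambda)\in Q$, so that $x\in P(\sum_i\lambda_ip_i)$. By the claim and Corollary 1, $x'\in\sum_i\lambda_iP(p'_i)$. Summing over the copies of each arc gives $\beta\circ x\in\sum_i\lambda_iP_i$, and (3) applies.

(2) Let $a=(u,v)$, and pick distinct $t_1,\dots,t_r\in T(a)$. These sinks remain reachable from $v$ in $D-u$ after all arcs leaving sinks are deleted. Hence $D-u$ contains an out-tree $H$, rooted at $v$, whose leaves are $t_1,\dots,t_r$ and which has no other sink. Let $S_i$ be the node set of its $v$–$t_i$ path, and let $R_i:=V\setminus S_i$. Let $\bar\lambda_i:=1/r$, and let $\bar x$ be $1/r$ on $a$ and on the arcs of $H$, and 0 elsewhere.

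If $S\in\mathcal S$ and $p_i(S)=1$, then $S\subseteq S_i$ and $S\cap T=\{t_i\}$. This happens for at most one $i$, and then the $u$–$t_i$ path in $H+a$ enters $S$. So Assumption 1 holds, and $(\bar x,\bar\lambda)\in Q$.

Suppose that $\theta\circ\bar x=\frac1r\sum_ix^i$ with $x^i\in P_i$. Each $x^i$ is supported on $H+a$, where only $a$ enters $S_i$. Thus $x^i_a\ge1$ for all $i$, and $\theta_a\ge r$.

Finally, if $D$ is fork-free, then $\beta\circ x\le x$, and (1) gives $Q=P^{emb}_\ge$. Otherwise apply (2) with $r=2$. □

*In the rest of this section $D$ is fork-free.* For a laminar family $\mathcal L$, let $F(\mathcal L)$ be the face of $P^{emb}_\ge$ on which (2) is tight for all $S\in\mathcal L$. For admissible $p$, let $X_p(\mathcal L)$ be the corresponding face of $P(p)$, and let $\Pi_p(\mathcal L)$ be its projection onto the coordinates in $C(\mathcal L)$. We put $\hat p:=\sum_ip_i$, and omit the subscript when $p=\hat p$.

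**Proposition 7** *Let $\mathcal L$ be laminar and $p$ admissible. Then $X_p(\mathcal L)\ne\emptyset$, and for every minimal $S\in\mathcal L$, restriction maps $\Pi_p(\mathcal L)$ onto $\Pi_p(\mathcal L\setminus\{S\})$. Moreover, $\Pi(\mathcal L)=\sum_i\Pi_{p_i}(\mathcal L)$, and $F(\mathcal L)$ has codimension*

$$d(\mathcal L):=|C(\mathcal L)|-\dim\Pi(\mathcal L).$$

*Proof* By Proposition 2(2), we may apply Proposition 4 to $S$, $C(\mathcal L)$ and any $x\in X_p(\mathcal L\setminus\{S\})$. The result $x'$ is feasible and $x'\le x$ on $C(\mathcal L)$. So $x'=x$ on the tight cuts of $\mathcal L\setminus\{S\}$, and $x'\in X_p(\mathcal L)$. This proves surjectivity, and non-emptiness follows by induction.

Thus $F(\mathcal L)$ is the Cayley embedding of the nonempty faces $X_{p_i}(\mathcal L)$, and its dimension is $m-1+\dim\sum_iX_{p_i}(\mathcal L)$. By Corollary 1, $\sum_iP_i=P(\hat p)$, whence $\sum_iX_{p_i}(\mathcal L)=X(\mathcal L)$. On this face, the coordinates outside $C(\mathcal L)$ can be increased freely. So its dimension is $|A|-d(\mathcal L)$. □

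For a chain, $d$ can be read off from a single flow problem. Let $\hat N$ be the network $N$ with $\lambda_i=1$ for all $i$, and with infinite capacities on $A$.

**Definition 4** Let $\mathcal K$ be a nonempty chain, and fix a sink $t$ in its smallest member. Let $\Phi(\mathcal K)$ be the set of $s$–$t$ flows $\varphi$ of value $\sum_i\alpha_i$ in $\hat N$ such that $\varphi(\delta(S))=\hat p(S)$ for all $S\in\mathcal K$. An arc of $\hat N$ is *flexible* if its flow is not constant on $\Phi(\mathcal K)$. With $E=E(\mathcal K)$ the set of flexible arcs and $C=C(\mathcal K)$, put

$$\gamma(\mathcal K):=|C\setminus E|+\kappa(E\setminus C)-\kappa(E).$$

We also set $\gamma(\emptyset):=0$.

For the chains $\{S\}$, $\{\{t\}\}$ and $\{\{t\},S\}$ we write $\gamma(S)$, $\gamma(t)$ and $\gamma(t,S)$, and similarly for $E$. These quantities can be computed in polynomial time, by minimizing and maximizing the flow on each arc over $\Phi(\mathcal K)$.

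**Proposition 8** *For a nonempty chain $\mathcal K$, the set $\Pi(\mathcal K)$ is the projection of $\Phi(\mathcal K)$ onto $C(\mathcal K)$, and $d(\mathcal K)=\gamma(\mathcal K)$. In particular, $\Phi(\mathcal K)\ne\emptyset$, and $\gamma(\mathcal K)$ does not depend on $t$.*

*Proof* Write $C$, $E$ and $\Phi$ for short. By Proposition 1, every $s$–$t$ flow $\varphi$ of value $\sum_i\alpha_i$ in $\hat N$ satisfies

$$\varphi(\delta(Z))\ge\hat p(Z)\qquad\text{whenever } t\in Z\subseteq V. \tag{4}$$

If $x\in X(\mathcal K)$, there is such a flow with $\varphi\le x$ on $A$. By (4), $\varphi=x$ on $C$ and $\varphi\in\Phi$. Conversely, let $\varphi\in\Phi$, and let $x$ equal $\varphi$ on $C$ and be large elsewhere. To see that $x\in X(\mathcal K)$, we need only check solid sets $Z$ with $\emptyset\ne\delta(Z)\subseteq C$. These contain $t$ by Proposition 2(3), so (4) applies.

By (4), $\Phi$ is a face of the polyhedron of all $s$–$t$ flows of this value. At a relative interior point of $\Phi$, every flexible arc is strictly between its bounds. Hence the direction space of $\Phi$ consists of all real circulations supported on $E$. If $N$ has $\nu$ nodes, this space has dimension $|E|-\nu+\kappa(E)$. Its subspace vanishing on $C$ has dimension $|E\setminus C|-\nu+\kappa(E\setminus C)$. Therefore

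$$\dim\Pi(\mathcal K)=|E\cap C|+\kappa(E)-\kappa(E\setminus C),$$

as required. □

We come to the central result. For $S\in\mathcal L$, let $\mathcal L_S:=\{Z\in\mathcal L:Z\supseteq S\}$. This is a chain, since its members share a sink.

**Theorem 2** *Let $D$ be fork-free. For every laminar family $\mathcal L$, the face $F(\mathcal L)$ is nonempty and has codimension*

$$\sum_{S\in\mathcal L}\Big(\gamma(\mathcal L_S)-\gamma(\mathcal L_S\setminus\{S\})\Big). \tag{5}$$

*Every nonempty face of $P^{emb}_\ge$ is of this form in a fork-free network obtained by deleting some arcs of $D$ and some alternatives, their variables being fixed at 0.*

*Proof* We show that $d(\mathcal L)$ equals (5), by induction on $|\mathcal L|$. The empty family is trivial. Let $S_0$ be a minimal member of $\mathcal L$, and put

$$\mathcal K:=\mathcal L_{S_0},\qquad \mathcal L':=\mathcal L\setminus\{S_0\},\qquad \mathcal K':=\mathcal K\setminus\{S_0\}.$$

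Deleting $S_0$ does not change the other terms of (5). By Proposition 8, it therefore suffices to prove

$$d(\mathcal L)-d(\mathcal L')=d(\mathcal K)-d(\mathcal K'). \tag{6}$$

By Proposition 2(1), a member of $\mathcal L$ entered by an arc of $\delta(S_0)$ belongs to $\mathcal K$. Hence

$$B:=C(\mathcal L)\setminus C(\mathcal L')=C(\mathcal K)\setminus C(\mathcal K')\subseteq\delta(S_0).$$

Let $Y_{\mathcal L}\subseteq\mathbb R^B$ consist of the vectors in the direction space of $\Pi(\mathcal L)$ that vanish outside $B$. Define $Y_{\mathcal K}$ in the same way. By the surjectivity in Proposition 7, the two sides of (6) are $|B|-\dim Y_{\mathcal L}$ and $|B|-\dim Y_{\mathcal K}$. Since $X(\mathcal L)\subseteq X(\mathcal K)$, we have $Y_{\mathcal L}\subseteq Y_{\mathcal K}$.

For the converse, let $z\in Y_{\mathcal K}$. There are two points of $\Pi(\mathcal K)$ whose difference is $\varepsilon z$ for some $\varepsilon>0$. Extending both by the same sufficiently large entries, we obtain $x^1,x^2\in X(\mathcal K)$ with $x^1-x^2=\varepsilon z$.

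Starting from $\mathcal M=\mathcal K$, add the members of $\mathcal L\setminus\mathcal K$ to $\mathcal M$ in order of non-increasing size. When $S$ is added, $S$ and $S_0$ are distinct minimal members of $\mathcal M\cup\{S\}$. By Proposition 2(2), both are $C$-cores for $C=C(\mathcal M\cup\{S\})$. Proposition 5 replaces $x^1,x^2$ by feasible points with the same difference for which $S$ is tight. No entry on $C$ increases, so the members of $\mathcal M$ stay tight. In the end both points lie in $X(\mathcal L)$, and thus $z\in Y_{\mathcal L}$. This proves (6).

For the last assertion, let $F\ne\emptyset$ be the set of minimizers of $\ell^\top x+c^\top\lambda$ over $P^{emb}_\ge$. Then $\ell\ge0$. Let $I$ be the set of indices minimizing $h_{p_i}(\ell)+c_i$. The face $F$ is the Cayley embedding of the $\ell$-minimal faces of the $P_i$, $i\in I$.

Take $\mathcal L$ and $\ell^*$ from Proposition 6. A point of $P_i$ is $\ell$-minimal if and only if it vanishes on the support of $\ell^*$ and all members of $\mathcal L$ are tight. Delete this support, and the alternatives outside $I$. The digraph remains fork-free. By Proposition 6, Assumption 1 still holds and the members of $\mathcal L$ remain solid. In this network, $F=F(\mathcal L)$. □

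**Theorem 3** *Let $D$ be fork-free. The non-trivial facets of $P^{emb}_\ge$ are in one-to-one correspondence, through (2), with the sets $S\in\mathcal S$ such that*

1. *$S$ is solid and $\hat p(S)>0$, and*
2. *$\delta(S)$ is a single arc, or a bond of the set $E(S)$ of flexible arcs.*

*Proof* By Theorem 1 and Observation 1, every non-trivial facet is induced by a set satisfying (1), and such a set cannot induce a trivial facet. Two such sets inducing the same facet have the same nonempty cut, so they contain each other by Proposition 2(3). It remains to show that, under (1), condition (2) is equivalent to $\gamma(S)=1$.

Let $C=\delta(S)$ and $E=E(S)$. Let $Y$ be the space of restrictions to $C$ of the circulations on $E$. By the proof of Proposition 8, $Y$ lies in the hyperplane $z(C)=0$, and it has codimension $\gamma(S)$ in $\mathbb R^C$.

*Necessity:* Suppose that $\gamma(S)=1$ and $|C|\ge2$. Then $Y$ is the whole hyperplane, so $C\subseteq E$ and $\kappa(E\setminus C)=\kappa(E)+1$. Thus $C$ contains a bond $C'$. All circulations on $E$ satisfy a linear equation whose support is $C'$. This equation must be a multiple of $z(C)=0$, whence $C'=C$.

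*Sufficiency:* If $|C|=1$, then $Y=\{0\}$ has codimension 1. If $C$ is a bond of $E$, then $\gamma(S)=1$ by Definition 4. □

Next we add the equations at the sinks.

**Theorem 4** *Let $D$ be fork-free. Then $P^{emb}_=$ is obtained from $Q$ by requiring equality in (2) for the sets $\{t\}$, $t\in T$, and*

$$\dim P^{emb}_==|A|+m-1-\sum_{t\in T}\gamma(t).$$

*Every non-trivial facet of $P^{emb}_=$ is induced by a solid set $S$ with $|S|\ge2$. Such a set induces a facet if and only if*

$$\gamma(S)+\sum_{t\in S\cap T}\big(\gamma(t,S)-\gamma(S)-\gamma(t)\big)=1. \tag{7}$$

*Proof* The family $\mathcal L_0:=\{\{t\}:t\in T\}$ is laminar, and $P^{emb}_==F(\mathcal L_0)$ by (3). The description and the dimension follow from Theorems 1 and 2. By Observation 1, solid sets induce all non-trivial facets.

If $S$ is solid and $|S|\ge2$, then $\mathcal L_0\cup\{S\}$ is laminar as well. By (5), its face has codimension

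$$\gamma(S)+\sum_{t\in S\cap T}\big(\gamma(t,S)-\gamma(S)\big)+\sum_{t\in T\setminus S}\gamma(t).$$

This exceeds $\sum_{t\in T}\gamma(t)$ by exactly one if and only if (7) holds. □

**Corollary 2** *Let $D$ be fork-free, $x\ge0$ and $\lambda\in\Delta$. With at most $(|A|+1)|T|$ maximum flow computations and polynomial further work, one can either confirm that $(x,\lambda)\in P^{emb}_\ge$, or find a facet-inducing inequality that it violates.*

*Proof* Membership in $Q=P^{emb}_\ge$ is tested by $|T|$ maximum flows. Suppose the test fails. For each arc $a$ in turn, raise $x_a$ to $\max\{x_a,\alpha_1,\dots,\alpha_m\}$, and keep the change only if the point stays outside $Q$. Let $C$ be the set of arcs whose change was rejected.

A cut violated by the final point contains no arc outside $C$. It contains every arc of $C$, since otherwise that change would have been kept. By Proposition 2(3), there is just one violated solid set. We find it by shrinking the last violated set, as in Observation 1. The final point violates some non-trivial facet, so this set induces a facet. The original point violates its inequality too. □

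## 5 Applications

We first return to the networks of Kis and Horváth, and then consider two connectivity problems. Throughout, $D$ is fork-free.

If the coefficients $k_e$ are integers, Proposition 6 shows that $h_{p_i}(\ell)$ is an integer for every integral $\ell\ge0$. A rational polyhedron is integral if every integral objective with a finite minimum over it has an integer minimum [9]. So in this case the $P_i$, $P^{emb}_\ge$ and $P^{emb}_=$ are integral, and our formulations stay ideal when $x$ is required to be integer.

### 5.1 Stars

Let $V=\{1,\dots,n,t\}$, $T=\{t\}$ and $A=\{(j,t):1\le j\le n\}$, and suppose that no arc of any $G^i$ enters $t$. If the $G^i$ are trees, then $P^{emb}_=$ is the polytope of the same name in [17].

The polytope $P^{emb}_\le$ of [17] is covered as well. Add a node $0$, the arc $(0,t)$, and arcs $(v_i,0)$ with coefficients $\alpha_i$. The equation $x_0=\sum_i\alpha_i\lambda_i-\sum_{j\ge1}x_j$ then identifies $P^{emb}_\le$ with $P^{emb}_=$ of the enlarged network.

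**Proposition 9** *Let $D$ be a star as above, let $\emptyset\ne U\subsetneq\{1,\dots,n\}$, and put $S:=V\setminus U$. The inequality $\sum_{j\notin U}x_j\le\sum_if_i(S)\lambda_i$ induces a facet of $P^{emb}_=$ if and only if $\gamma(t,S)=\gamma(t)+1$. When $\gamma(t)=1$, this holds if and only if each of $A_1:=\delta(S)$ and $A_2:=A\setminus\delta(S)$ is a single arc or a bond of $E(t,S)$.*

*Proof* On $P^{emb}_=$ the inequality is equivalent to (2), so the first claim is (7).

Let $Y$ be the space of restrictions to $A$ of the circulations on $E(t,S)$. It lies in $Y_0:=\{z:z(A_1)=z(A_2)=0\}$, and $\gamma(t,S)=2$ means that $Y=Y_0$.

Suppose that $Y=Y_0$ and $|A_k|\ge2$. Then $A_k$ consists of flexible arcs. It contains a bond, because $\chi^{A_k}$ is orthogonal to all circulations on $E(t,S)$. The equation of this bond is a multiple of $z(A_k)=0$, so the bond is $A_k$.

Conversely, any two arcs $a,b$ of a bond lie on a common undirected cycle. As both end at $t$, this cycle has no other arc of $A$. So $\chi^{\{a\}}-\chi^{\{b\}}\in Y$, and these vectors span $Y_0$. □

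The flexible arcs cannot be replaced by all arcs on the two sides of a minimum cut. In fact, the following example shows that condition (ii) of [17, Theorem 1], as printed, is too weak.

**Example 2** Let $m=1$ and $\alpha_1=2$, and let the arcs $(v_1,w)$, $(w,1)$, $(w,2)$, $(v_1,3)$ have coefficient 1. Then $P^{emb}_\le$ is given by $x\ge0$, $x_1+x_2\le\lambda_1$, $x_3\le\lambda_1$ and $\lambda_1=1$. For $U=\{2,3\}$, the dominating cut of [17] has source side $\{s,v_1,w,2,3\}$, and it meets both conditions of that theorem. Nevertheless, its inequality $x_1\le\lambda_1$ is redundant. Proposition 9, applied to $U\cup\{0\}$, detects this, because the arc $(2,t)$ is not flexible.

### 5.2 Choice of a root set

Suppose that one of the root sets $R_1,\dots,R_m$ is to be selected, together with arcs through which every sink can be reached from it. An ideal formulation consists of $x\ge0$, $\lambda\in\Delta\cap\mathbb Z^m$, and

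$$x(\delta(S))\ge\sum_{i:\,R_i\cap S=\emptyset}\lambda_i\qquad\text{for all solid }S. \tag{8}$$

For $R_i\cap S=\emptyset$, let $C_i$ be the set of arcs in $\delta(S)$ whose tail can be reached from $R_i$ in $D-S$. Let $H(S)$ be the hypergraph with vertex set $\delta(S)$ and hyperedges $C_i$.

**Proposition 10** *For solid $S$, the number of components of $H(S)$ is $\gamma(S)$. Hence the non-trivial facets of $P^{emb}_\ge$ are the inequalities (8) for which $S$ misses some $R_i$ and $H(S)$ is connected.*

*Proof* If $R_i$ meets $S$, then $\Pi_{p_i}(\{S\})=\{0\}$. Otherwise, let $W$ be the set of nodes reachable from $R_i$ in $D-S$. The inequality of $V\setminus W$ is $x(C_i)\ge1$. So $\Pi_{p_i}(\{S\})$ is contained in the simplex spanned by the unit vectors of $C_i$.

Each $a\in C_i$ lies on a path from $R_i$ to a fixed sink of $S$ that enters $S$ only once. By Proposition 8, applied to alternative $i$ alone, $\Pi_{p_i}(\{S\})$ is the whole simplex. The codimension of the sum of these simplices is the number of components of $H(S)$. Now use Propositions 7 and 8. □

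For $T=V$, the polytope $P_i^=$ is the convex hull of the spanning branchings with root set $R_i$. Theorem 4 thus gives the dimension and the non-trivial facets of the Cayley embedding of these polytopes, for every digraph.

### 5.3 Choice of a connectivity level

Let $G^i$ be the tree of a root set $R_i$, except that $\alpha_i$ is an arbitrary non-negative integer. An integer vector $x$ lies in $P_i$ if and only if, after installing $x_a$ copies of each arc $a$, every sink is joined to $\alpha_i$ distinct nodes of $R_i$ by arc-disjoint paths. By Theorem 1, the inequalities

$$x(\delta(S))\ge\sum_{i=1}^m\max\{0,\ \alpha_i-|R_i\cap S|\}\,\lambda_i$$

give an ideal formulation for choosing the sites and the connectivity level together. Theorems 3 and 4 select the facets among them. For a star, with $R_i=\{1,\dots,n\}$ and the levels $0,\dots,n$, the polytope $P^{emb}_=$ is the cardinality indicating polytope treated in [17].

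## 6 Final remarks

Fork-free digraphs are exactly those on which the cut formulation is ideal for all alternatives. On these digraphs, the dimensions of all faces of the Cayley embedding, and hence its facets, are determined by single-sink flow problems.

Two questions remain. For digraphs with a fork, Theorem 1 gives the exact worst-case loss of the cut formulation, but it does not describe the missing facets. Also, the cut formulation on such a digraph may well be ideal for particular alternatives, and we have not characterized when this happens.
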